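\documentclass{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Bifurcation Models Revisited]{Bifurcation Models Revisited: Representing Set-Valued Maps with the Lipschitz Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A problem with several solutions can be encoded by a single iteration whose limit depends on where it starts. Jore and Liu proved that this is possible for any finite family of locally Lipschitz branches, at all inputs with a stable collapse pattern, with an update that is globally Lipschitz in the input. We give a short, self-contained proof of their theorem in its full form. The update still moves toward the nearest branch. Its step size is now the largest $r\le 1$ such that the update direction is $(1/r)$-Lipschitz on the ball of radius $r$. The global Lipschitz bound then follows from the triangle inequality, with an absolute constant and on an arbitrary input domain. The same operator has almost everywhere regular selectors and respects the symmetries of the target.
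\end{abstract}

\maketitle

\section{Introduction}

An equation or an optimization problem often has more than one solution for the same data. Its solution map is then set-valued. We consider maps with finitely many branches,
\[
\cF:\cK\rightrightarrows\cY,\qquad \cF(x)=\{f_1(x),\dots,f_n(x)\},
\]
where $\cK\subset\R^d$, $\cY=\R^m$, and the branches may meet. A \emph{weight-tied} model tries to recover $\cF(x)$ by repeating one update,
\begin{equation}\label{eq:iteration}
y_{t+1}=g(y_t,x),\qquad t=0,1,2,\dots,
\end{equation}
from many initial states $y_0$. We write $g^t(y_0,x)$ for $y_t$.

Jore and Liu \cite{JL} call this a \emph{bifurcation model}. Their main theorem \cite[Theorem 2.2]{JL} represents locally Lipschitz branches by an update that is globally Lipschitz in $x$. They move the state toward the nearest branch and slow it down where this motion is irregular. Most of their proof is spent on designing and estimating the step size. This suggests two questions.
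\begin{itemize}
\item[(Q1)] \textbf{Representation.} \textit{Can the step size be defined directly, without first locating the singularities and measuring the growth near them?}
\item[(Q2)] \textbf{Selection and symmetry.} \textit{Does the resulting operator still select branches regularly, and does it respect the symmetries of $\cF$?}
\end{itemize}
Both answers are positive.
\begin{itemize}
\item \textbf{Representation.} We show that any map into the unit ball, continuous or not, becomes $3$-Lipschitz when multiplied by its \emph{Lipschitz radius}. This radius is positive wherever the map is locally Lipschitz. Using it as the step size proves the full theorem with two short lemmas.
\item \textbf{Selection and symmetry.} The selector theorem of \cite{JL} holds for the new operator. Equivariance requires no change to the construction.
\end{itemize}

Three lines of earlier work bear on this note. The first concerns equilibrium models with one fixed point \cite{BKK}. Liu, Ding, Osher and Yin \cite{LDOY} showed that a locally Lipschitz single-valued map is the fixed-point map of an update that is globally Lipschitz in the input.
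The second concerns several attractors. The theorem proved here belongs to Jore and Liu \cite{JL}. We keep their damped nearest-branch iteration, their local identification of the nearest branch, and their convergence argument along a segment in a Voronoi cell. Liu \cite[Theorem 1]{Liu} later obtained jointly Lipschitz, permutation-equivariant dynamics on families of graphs, so we do not claim joint regularity or equivariance as new.
The third concerns local and global regularity. The Lipschitz radius is a metric-space version of the \emph{regularity scale} of geometric analysis, used for example by Cheeger and Naber \cite{CN}. Treating near and far points separately for a bounded map is also standard; see Gutev \cite[Propositions 2.1 and 6.2]{Gutev}, who passes from locally Lipschitz to Lipschitz functions through partitions of unity. Our contribution is the observation that the radius itself can serve as the step size, so that no covering, series or integral is needed.

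Section~\ref{sec:theory} states the results and compares the proofs. Appendix~\ref{app:main} contains the entire proof of the main theorem, and Appendix~\ref{app:cor} proves the two corollaries.

\section{Theoretical Results}\label{sec:theory}

Norms are Euclidean. Neighborhoods of inputs are always taken relative to $\cK$.

\subsection{Can One Step Size Handle Every Singularity?}

Moving a fixed fraction of the way to the nearest branch gives the right limits, but the update need not be Lipschitz. The nearest branch can switch, coinciding branches can split, and a branch can blow up or oscillate near a missing boundary point of $\cK$. The first two effects account for the exceptional sets in the theorem, which we take from \cite{JL}.

\begin{definition}[Stable inputs and switching states]\label{def:stable}
An input is \emph{stable} if it has an open neighborhood in $\cK$ on which each pair $f_i,f_j$ agrees either everywhere or nowhere. The remaining inputs form the \emph{unstable collapse set} $\cU$. The \emph{switching set} $\Sigma^\circ(x)$ consists of the states $y\in\cY$ that have two or more distinct nearest points in $\cF(x)$.
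\end{definition}

The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\cK\subset\R^d$ be any set, let $\cY=\R^m$, and let $f_1,\dots,f_n:\cK\to\cY$ be locally Lipschitz. There is an operator $g:\cY\times\cK\to\cY$ with the following properties.
\begin{enumerate}[leftmargin=20pt]
\item \textup{(Regularity).} For all $y,y'\in\cY$ and $x,x'\in\cK$,
\[
\|g(y,x)-g(y',x')\|\le 4\|y-y'\|+3\|x-x'\|.
\]
\item \textup{(Freezing).} If $x\in\cU$ or $y\in\Sigma^\circ(x)$, then $g(y,x)=y$.
\item \textup{(Convergence).} Let $x\in\cK\setminus\cU$. The set $\Sigma^\circ(x)$ is Lebesgue-null. If $y_0\notin\Sigma^\circ(x)$ and $u$ is the point of $\cF(x)$ nearest to $y_0$, then for some $c=c(y_0,x)\in(0,1)$ the iterates \eqref{eq:iteration} satisfy
\[
\|y_t-u\|\le(1-c)^t\|y_0-u\|\qquad\text{for all }t\ge0.
\]
\item \textup{(Completeness).} For each $x\in\cK\setminus\cU$,
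\[
\Big\{\lim_{t\to\infty}g^t(y_0,x):y_0\in\cY\setminus\Sigma^\circ(x)\Big\}=\cF(x),
\]
and every point of $\cF(x)$ attracts a neighborhood of itself.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem 2.2]{JL}, with the same exceptional sets. It also contains the additions made in \cite[Appendix A]{JL}: freezing on $\cU$, convergence to the nearest branch, and the geometric rate. The proof there assumes that $\cK$ is bounded and gives the constant $2+\|y\|$ for $x\mapsto g(y,x)$. Here $\cK$ is arbitrary and the constant does not depend on $y$.

\textbf{Idea of the proof.}
Let $h(y,x)$ be the vector from $y$ to the nearest branch, rescaled to have length less than one, and set $h=0$ on the exceptional sets. Let $\eta(y,x)$ be the largest $r\le1$ such that $rh$ is $1$-Lipschitz on the open ball of radius $r$ about $(y,x)$. The operator is
\[
g(y,x)=y+\eta(y,x)\,h(y,x).
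\]
Moving the center of a ball by $\delta$ costs at most $\delta$ of its radius, so $\eta$ is $1$-Lipschitz. To compare $h$ at the center with $h$ at a second point, we use the definition of $\eta$ if that point is inside the ball, and $\|h\|\le1$ if it is outside. This argument does not depend on why $h$ is irregular, so it covers all three effects above at once.

\textbf{Comparison with earlier proofs.}
The proof in \cite[Appendix A]{JL} has fourteen lemmas and two intermediate theorems. It extends the branches to $\overline{\cK}$ and assembles a closed bad set from three parts, using a lemma from \cite{LDOY}. It then exhausts the complement by compact tubes and bounds the size and the Lipschitz constant of the nearest-branch map on each tube. The step size comes from integrating a reciprocal of these bounds. Lemma~\ref{lem:radius} replaces all of these steps, along with the estimates that verify input regularity. The proof in \cite[Appendix A]{Liu} also opens by forming a closed bad set from non-Lipschitz inputs, unstable inputs and the closure of the switching set. Our comparison with that proof is limited to this opening, which is not needed here.

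\subsection{Which Further Properties Does the Operator Have?}

We turn to (Q2). The selector theorem \cite[Theorem 2.3]{JL} refers to the particular operator built in that paper, so it has to be checked again for ours. In both corollaries, the hypotheses of Theorem~\ref{thm:main} are in force and $g$ is the operator \eqref{eq:g}.

\begin{corollary}[Regular selectors]\label{cor:selector}
Suppose that $\cK$ is measurable. For almost every $y_0\in\cY$, the selector $x\mapsto\lim_{t\to\infty}g^t(y_0,x)$ is locally Lipschitz at almost every point of $\cK\setminus\cU$.
\end{corollary}

The construction involves no choices, not even a rule for breaking ties. This has the following consequence.

\begin{corollary}[Equivariance]\label{cor:symmetry}
Let $\sigma:\cK\to\cK$ be a bijective isometry and $Q$ an orthogonal map of $\cY$ such that $\cF(\sigma x)=Q\cF(x)$ for all $x$. Then $g(Qy,\sigma x)=Qg(y,x)$ for all $y$ and $x$.
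\end{corollary}

\section{Conclusions}

The representation theorem of Jore and Liu follows from three elementary facts. A bounded map times its Lipschitz radius is Lipschitz. Away from the exceptional sets, the nearest solution locally follows one branch. Voronoi cells are convex. As in \cite{JL}, the result is an existence statement: the operator is built from the branches, and the convergence rate depends on the input and the initial state.

\begin{thebibliography}{9}

\bibitem{BKK}
S.~Bai, J.~Z.~Kolter, and V.~Koltun,
\emph{Deep equilibrium models},
Advances in Neural Information Processing Systems \textbf{32} (2019).

\bibitem{CN}
J.~Cheeger and A.~Naber,
\emph{Quantitative stratification and the regularity of harmonic maps and minimal currents},
Comm. Pure Appl. Math. \textbf{66} (2013), 965--990.

\bibitem{Gutev}
V.~Gutev,
\emph{On real-valued functions of Lipschitz type},
arXiv:2411.17825 (2024).

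\bibitem{JL}
C.~Jore and J.~Liu,
\emph{Bifurcation models: Learning set-valued solution maps with weight-tied dynamics},
arXiv:2605.07277 (2026).

\bibitem{Liu}
J.~Liu,
\emph{Multi-attractor GNNs: Set-valued expressivity beyond unique equilibria},
arXiv:2609.35274 (2026).

\bibitem{LDOY}
J.~Liu, L.~Ding, S.~Osher, and W.~Yin,
\emph{Expressive power of implicit models: Rich equilibria and test-time scaling},
arXiv:2510.03638 (2025).

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{The Lipschitz radius}

Let $(\cZ,\rho)$ be a metric space with open balls $B(z,r)$, and let $h:\cZ\to\R^m$ be any map with $\|h\|\le1$.

\begin{definition}[Lipschitz radius]
A number $r\in[0,1]$ is \emph{admissible at $z$} if
\[
r\,\|h(p)-h(q)\|\le\rho(p,q)\qquad\text{for all }p,q\in B(z,r).
\]
In particular, $0$ is always admissible. The \emph{Lipschitz radius} $\eta(z)\in[0,1]$ is the supremum of the numbers admissible at $z$.
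\end{definition}

\begin{lemma}[Damping by the radius]\label{lem:radius}
The function $\eta$ is $1$-Lipschitz and the product $\eta h$ is $3$-Lipschitz on $\cZ$. If $h$ is Lipschitz near $z$, then $\eta(z)>0$.
\end{lemma}

\begin{proof}
Fix $z,w\in\cZ$, put $\delta=\rho(z,w)$, and let $r$ be admissible at $z$. We claim that
\begin{equation}\label{eq:two}
r-\delta\le\eta(w)\qquad\text{and}\qquad r\,\|h(z)-h(w)\|\le2\delta.
\end{equation}
If $r\le\delta$, these hold because $\eta\ge0$ and $\|h\|\le1$. If $r>\delta$, then $B(w,r-\delta)\subset B(z,r)$, so $r-\delta$ is admissible at $w$. This gives the first inequality, and the second holds because $z,w\in B(z,r)$.

Taking the supremum, we may replace $r$ by $\eta(z)$ in \eqref{eq:two}. By symmetry $|\eta(z)-\eta(w)|\le\delta$, and therefore
\[
\|\eta(z)h(z)-\eta(w)h(w)\|
\le\eta(z)\|h(z)-h(w)\|+|\eta(z)-\eta(w)|\,\|h(w)\|\le3\delta.
\]
Finally, if $h$ is $L$-Lipschitz on $B(z,s)$ with $s>0$, then $\min\{s,1/(1+L)\}$ is admissible at $z$.
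\end{proof}

\subsection{Construction of the operator}

Give $\cZ=\cY\times\cK$ the metric $\|y-y'\|+\|x-x'\|$, and put
\[
\Omega=\{(y,x)\in\cZ:x\notin\cU,\ y\notin\Sigma^\circ(x)\}.
\]
On $\Omega$, let $P(y,x)$ be the unique point of $\cF(x)$ nearest to $y$. Off $\Omega$, let $P(y,x)=y$. Define
\begin{equation}\label{eq:g}
h(y,x)=\frac{P(y,x)-y}{1+\|P(y,x)-y\|},\qquad
g(y,x)=y+\eta(y,x)\,h(y,x),
\end{equation}
where $\eta$ is the Lipschitz radius of $h$ on $\cZ$.

\begin{lemma}[Locally one branch]\label{lem:local}
Each point of $\Omega$ has a neighborhood in $\cZ$ that lies in $\Omega$ and on which $P(y,x)=f_i(x)$ for one fixed $i$. Consequently, $\eta>0$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $(\bar y,\bar x)\in\Omega$, and choose $i$ with $P(\bar y,\bar x)=f_i(\bar x)$. By Definition~\ref{def:stable}, all inputs near $\bar x$ are stable, and every branch that equals $f_i$ at $\bar x$ equals $f_i$ near $\bar x$. For each other branch $f_j$, the inequality
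\[
\|y-f_i(x)\|<\|y-f_j(x)\|
\]
holds at $(\bar y,\bar x)$, and hence nearby by continuity. So $f_i(x)$ is the unique nearest point for all $(y,x)$ near $(\bar y,\bar x)$, which proves the first claim. Since $f_i$ and $v\mapsto v/(1+\|v\|)$ are locally Lipschitz, $h$ is Lipschitz near $(\bar y,\bar x)$. Lemma~\ref{lem:radius} gives $\eta(\bar y,\bar x)>0$.
\end{proof}

\subsection{Verification of the four properties}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Property (1) holds because $\eta h$ is $3$-Lipschitz. Property (2) holds because $h=0$ off $\Omega$.

Fix $x\in\cK\setminus\cU$. The set $\Sigma^\circ(x)$ lies in the finitely many hyperplanes that bisect pairs of distinct points of $\cF(x)$, so it is null. Its complement is the union of the Voronoi cells
\[
V_u=\big\{y\in\cY:\|y-u\|<\|y-v\|\text{ for all }v\in\cF(x)\setminus\{u\}\big\},\qquad u\in\cF(x).
\]
Each $V_u$ contains $u$. It is open and convex, being a finite intersection of open half-spaces.

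Let $y_0\in V_u$. The segment $I=[y_0,u]$ lies in $V_u$. For $y\in I$ we thus have $(y,x)\in\Omega$ and $P(y,x)=u$, so
\[
g(y,x)-u=(1-\alpha(y))(y-u),\qquad \alpha(y)=\frac{\eta(y,x)}{1+\|y-u\|}\le1.
\]
By Lemmas~\ref{lem:radius} and~\ref{lem:local}, $\alpha$ is continuous and positive on the compact set $I$. Hence $\alpha\ge c$ on $I$ for some $c\in(0,1)$. It follows that $g(\cdot,x)$ maps $I$ into itself and multiplies the distance to $u$ by at most $1-c$. This proves (3). It also shows that each $u\in\cF(x)$ attracts its whole cell $V_u$, which proves (4).
\end{proof}

\textbf{An example.}
Take $\cK=\cY=\R$ and $\cF(x)=\{x-1,x+1\}$, the example used in \cite{JL} to show that a constant step size fails. Put $s=y-x$. The map $h$ is $1$-Lipschitz on each side of the line $s=0$ and jumps across it. That line is at distance $|s|$ from $(y,x)$, so $\eta=\min\{1,|s|\}$. With $\operatorname{sign}(0)=0$, we obtain
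\[
g(y,x)=y+\min\{1,|s|\}\,\frac{\operatorname{sign}(s)-s}{1+|\operatorname{sign}(s)-s|}.
\]

\section{Proofs of Corollaries \ref{cor:selector} and \ref{cor:symmetry}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:selector}]
Properties (2) and (3) give $\lim_{t\to\infty}g^t(y_0,x)=P(y_0,x)$ on all of $\cZ$. By Lemma~\ref{lem:local}, $P(y_0,\cdot)$ is locally Lipschitz at $x$ whenever $(y_0,x)\in\Omega$.

We finish with the Fubini argument of \cite[Appendix B]{JL}. The set
\[
N=\big(\cY\times(\cK\setminus\cU)\big)\setminus\Omega
\]
is measurable, since it is a difference of relatively open subsets of the measurable set $\cZ$. Its section at each stable $x$ is the null set $\Sigma^\circ(x)$, so $N$ is null. Hence $\{x:(y_0,x)\in N\}$ is null for almost every $y_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:symmetry}]
Branches that differ at $x$ also differ nearby. Thus $x$ is stable exactly when the number of points of $\cF$ is constant near $x$, and so $\sigma(\cU)=\cU$. The map $T(y,x)=(Qy,\sigma x)$ is a bijective isometry of $\cZ$, and $Q$ carries the points of $\cF(x)$ nearest to $y$ onto the points of $\cF(\sigma x)$ nearest to $Qy$. Therefore $T(\Omega)=\Omega$, $P\circ T=QP$ and $h\circ T=Qh$. The same numbers are then admissible at $z$ and at $Tz$, so $\eta\circ T=\eta$ and $g\circ T=Qg$.
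\end{proof}

\end{document}
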